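# The Approximability of Decentralized Control with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon planning for decentralized Markov decision processes is NEXP-complete. We determine how well the optimal value can be approximated when the number of states is a constant $k$. With two agents and two states, it is already NEXP-complete to tell whether the agents can earn at least $1-\varepsilon$ per step or at most $\varepsilon$. For every $k\ge2$, horizon $T$ and nonnegative rewards, a plan that ignores all observations comes within a factor $k!\,T^{k-1}$ of optimal, and no polynomial-time algorithm approximates the value within $T^{k-1-\varepsilon}$. When actions do not affect the state, the threshold is exactly $k$. These impossibility results need no complexity assumption, and they hold for stationary models in which the agents' observations jointly determine the state. The proofs use a non-malleable code to store the entire memory of a verifier in the agents' observations.

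## 1 Introduction

A team of agents may have rich sensors and many actions even though the system it looks after is very simple. A machine is working or broken, for example, or a channel is busy or free. For a single controller this simplicity is decisive, since beliefs over a few states can be discretized and near-optimal plans found efficiently. This paper asks whether a small state space also helps agents who cannot pool their observations.

The standard models are the decentralized partially observable Markov decision process (DEC-POMDP) and its jointly observable special case, the DEC-MDP. Bernstein, Zilberstein, and Immerman (2000) proved that the finite-horizon problem is NEXP-complete for DEC-POMDPs with two agents and for DEC-MDPs with three. Bernstein, Givan, Immerman, and Zilberstein (2002) settled the two-agent DEC-MDP, and Rabinovich, Goldman, and Rosenschein (2003) showed that approximation is also NEXP-hard. Goldman and Zilberstein (2004) and Allen and Zilberstein (2009) studied the effect of independence assumptions. The reductions in this line of work keep a checking device in the state of the process, so the number of states grows with the instance.

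We prove three results about DEC-MDPs with a fixed number of states. Each holds for any fixed number $m\ge2$ of agents and any small fixed $\varepsilon>0$. Values are average rewards per step.

1. With **two states**, distinguishing value at least $1-\varepsilon$ from value at most $\varepsilon$ is NEXP-complete (Theorem 1). With one agent or one state, the same task takes polynomial time.
2. With $k\ge2$ states, the best ratio within which the value can be approximated in polynomial time has **exponent exactly $k-1$** in the horizon (Theorem 2).
3. With $k\ge2$ states and action-independent transitions, the best constant ratio is **exactly $k$** (Theorem 3).

The closest technique is that of Feige and Shamir (1992), who let two provers hold the work tape of a finite-state verifier in encrypted and authenticated form. Their verifier retains a private finite control and an input head, and both would count toward the state of a decision process. Our environment retains only the state being controlled. It has no key and no clock, so the agents can forge stored data or replay old data without being detected.

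To make such behavior useless, we turn to the non-malleable codes of Dziembowski, Pietrzak, and Wichs (2010) and their connection with extractors (Cheraghchi & Guruswami, 2014). We need security against many tamperings, a notion studied by Chattopadhyay, Goyal, and Li (2016), at lengths short enough to give tables of polynomial size. We derive it from the single-tampering extractor of Li (2023).

## 2 Centralized Models

A *Markov decision process (MDP)* consists of a finite state set $S$, a start state $s_0$, a finite action set, transition probabilities $P(s'|s,a)$ and rewards $R(s,a)$. Throughout, rewards lie in $[0,1]$ and no table depends on time. The *value* for horizon $T$ is the maximum over policies of
$$\frac1T\,E\left[\sum_{t=0}^{T-1}R(s_t,a_t)\right].$$
The *open-loop value* is the maximum over fixed action sequences. The process is *uncontrolled* if $P$ does not depend on the action.

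In a *partially observable MDP (POMDP)*, each transition produces an observation with probability $O(o|a,s')$, and a policy sees only these observations.

Our reductions start from small MDPs of a special form. A *plant* has $k$ states, rewards in $\{0,1\}$ and action set $S\cup\{\bot\}$. We call its actions *controls*. It evolves by
$$s_{t+1}=\Gamma(s_t,u_t,\omega_t),$$
where $u_t$ is the control and the *noise* variables $\omega_t$ are independent and identically distributed on a set whose size depends only on $k$. A noise value $\omega$ is *active* if $\Gamma(s,u,\omega)$ depends on $u$ for some $s$.

## 3 Decentralized Models

In a *DEC-POMDP*, each of $m$ agents has its own finite action set and observation set. Transitions and rewards depend on the joint action $a=(a^1,\dots,a^m)$. After a transition to $s'$, a tuple is drawn with probability $O(o^1,\dots,o^m|a,s')$, and agent $i$ is shown $o^i$. A *joint policy* gives each agent a map from its own observation histories to its actions. The value is the maximum over joint policies. The model is a *DEC-MDP* if the tuple $(o^1,\dots,o^m)$ always determines $s'$.

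We write $\textbf{DEC-MDP}_{m,k}[v_1,v_0]$ for the following promise problem. Given a DEC-MDP with $m$ agents and $k$ states, and a horizon $T$, decide whether the value is at least $v_1$ or at most $v_0$. An algorithm *approximates the value within a factor $F$* if it outputs a number $v$ such that the value lies in $[v,Fv]$.

## 4 Complexity Results

Tables are given explicitly with rational entries, and $T$ is given in unary. The latter convention replaces the condition $T<|S|$ of Bernstein et al. (2000). The entries of our hard instances have logarithmically many bits. Logarithms are to base two.

We rely on four published results.

**(F1)** Every language in NEXP has a one-round two-prover proof system with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$ (Feige & Lovász, 1992, building on Babai et al., 1991).

**(F2)** Every permutation of $\{0,1\}^d$ is a product of $2d-1$ layers, each of which swaps the endpoints of some hypercube edges in a single direction. The directions are $1,2,\dots,d,\dots,2,1$ (Beneš, 1965).

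**(F3)** There is a constant $c>0$ such that, for all large $\ell$ and every output length up to $c\ell$, some polynomial-time function $\mathrm{nm}$ on $\{0,1\}^\ell\times\{0,1\}^\ell$ has the following property. Let $x,y$ be independent and uniform on sets of density at least $2^{-c\ell}$. Let $f,g$ map $\{0,1\}^\ell$ to itself, at least one of them without fixed points. Then $(\mathrm{nm}(x,y),\mathrm{nm}(f(x),g(y)))$ is within statistical distance $2^{-c\ell}$ of $(U,\mathrm{nm}(f(x),g(y)))$, where $U$ is uniform and independent (Li, 2023, Theorem 1.11).

**(F4)** Give $\Sigma^T$ the uniform measure, and let $\mathsf N_\rho$ be the noise operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. If $0<\xi<1$ and $\rho^2\le|\Sigma|^{-\xi}(1-\xi)/(1+\xi)$, then $\|\mathsf N_\rho f\|_2\le\|f\|_{2/(1+\xi)}$ (the general hypercontractivity theorem; O'Donnell, 2014, Chapter 10).

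An *$\eta$-noisy pair* consists of a uniform symbol $z\in\Sigma$ and a copy $z'$ that is resampled with probability $\eta$. For strings $\mathbf z,\mathbf z'$ made of independent $\eta$-noisy pairs, (F4) with $\rho^2=1-\eta$ and Cauchy–Schwarz give
$$\Pr[\mathbf z\in A,\ \mathbf z'\in A']\le\big(\Pr[A]\Pr[A']\big)^{(1+\xi)/2},\qquad \xi=\frac{\eta}{2+|\Sigma|}.\tag{1}$$

We first describe the problem from which we reduce. In a *streamed game* of length $b$, we draw $b$ independent $(1/b)$-noisy pairs. The first player sees their first components and gives an answer $\alpha\in\{0,1\}^3$. The second sees their second components and gives an answer $\beta\in\{0,1\}$. A deterministic automaton reads the pairs, starting in state $e_0$ and ending in some state $e$. The players win if $\pi_e(\alpha)=\pi'_e(\beta)$, where the maps $\pi_e,\pi'_e$ are part of the game.

The next lemma combines familiar devices: routing in probabilistically checkable proofs (Polishchuk & Spielman, 1994), spot-checking by binary search (Ergün et al., 2000), and the clause–variable game.

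**Lemma 1** *Let $\mathcal L\in\mathrm{NEXP}$. From an input of length $n$, one can construct in polynomial time a streamed game and a number $\gamma\ge1/\mathrm{poly}(n)$ with the following property. If the input is in $\mathcal L$, the players can win with probability $1$. Otherwise they win with probability at most $1-\gamma$.*

**Proof.** Take the verifier of (F1), with random string $r\in\{0,1\}^{d-1}$. Associate its two queries with the vertices $r0$ and $r1$ of $\{0,1\}^d$. Let each query include the prover's name, so that a strategy pair is a single map $\Pi$ from queries to replies. An *item* is a query together with a reply. Write $x^j$ for $x$ with coordinate $j$ flipped, and put $x^0=x$.

Label each vertex $x$ with items $p_0(x),\dots,p_{2d-1}(x)$ and $c_0(x),\dots,c_d(x)$. Call $x$ *good* if the following conditions hold.

1. The item $p_0(x)$ contains the query of $x$. The verifier accepts the replies in $p_0(r0)$ and $p_0(r1)$, where $r$ is the first $d-1$ bits of $x$.
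2. For each layer $i$ of (F2), with direction $j$, the multisets $\{p_i(x),p_i(x^j)\}$ and $\{p_{i-1}(x),p_{i-1}(x^j)\}$ are equal.
3. We have $c_i(x)=c_i(x^j)$ whenever $j>i$.
4. We have $c_d(x)=p_{2d-1}(x)$. For each $i<d$ with $c_d(x)\ne c_i(x)$, the query of $c_d(x)$ is strictly smaller than that of $c_i(x)$ if $x_{i+1}=0$, and strictly larger if $x_{i+1}=1$.

A perfect strategy yields a labeling in which every vertex is good. Route its items into sorted order by (F2), and for $i<d$ let $c_i(x)$ be the item that arrives at $x_1\cdots x_i10\cdots0$.

Conversely, consider a labeling with a fraction $\sigma$ of bad vertices. For a prefix $v$ of length $i$, let $c(v)$ be a most frequent value of $c_i$ on the vertices that extend $v$. Resample the last $d-i$ coordinates of a uniform vertex one at a time. Every vertex visited is uniform, so by condition 3 the value of $c_i$ changes with probability at most $d\sigma$. It follows that $\Pr[c_i(x)\ne c(x_1\cdots x_i)]\le d\sigma$.

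Define $\Pi$ by binary search in the tree of items $c(v)$, stopping at the first matching query and giving a default reply if there is none. Call an item *wrong* if it disagrees with $\Pi$. If $x$ is good and all its items $c_i(x)$ agree with the tree, condition 4 shows that $p_{2d-1}(x)$ is not wrong. So at most a fraction $(d^2+1)\sigma$ of the items $p_{2d-1}(x)$ are wrong. By condition 2, each layer changes this fraction by at most $\sigma$. By condition 1, the verifier therefore rejects $\Pi$ with probability at most $2(d+1)^2\sigma$. For inputs outside $\mathcal L$, this gives $\sigma\ge1/(4b^2)$, where $b=d+1$.

Goodness of $x$ is decided by a polynomial-size circuit. Store at $x$ both its label and a bit for each gate of this circuit. The correctness of the gates and of the output is expressed by polynomially many constraints, the same at every vertex. After padding, each involves one coordinate of $x$ and three distinct *references* $(j,g)$, where $(j,g)$ means bit $g$ stored at $x^j$. Some constraint fails at each bad vertex.

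Let $\Sigma=\{0,1\}\times I$, where $I$ indexes both the constraints and the stored bits, with repetitions if necessary. Read a string in $\Sigma^b$ as an index, taken from its first symbol, and a vertex, taken from the bits of the other symbols. The remaining components are unused.

The first player thus receives a constraint and a vertex $x$, and the second a bit name $g$ and a vertex $x'$. Suppose $x'=x^j$ and $(j,g)$ is a reference of the constraint. Then $\pi'_e(\beta)=\beta$, while $\pi_e(\alpha)$ is the corresponding bit of $\alpha$ if $\alpha$ satisfies the constraint, and is $2$ otherwise. In all other cases both maps are zero. The automaton remembers only its position, the two indices, one coordinate of $x$, and whether $x,x'$ differ nowhere, at one known place, or at several places. It has polynomial size.

A labeling with no bad vertex gives a perfect strategy. For an input outside $\mathcal L$, fix the unused components to any values common to both players. The second player's answers then define the stored bits. Whenever the first player receives a violated constraint, the players lose on some second string that differs from the first in at most two symbols. Given the first string, this second string has probability at least $(b|\Sigma|)^{-2}/3$. Hence $\gamma=1/(12b^4|\Sigma|^3)$ suffices. □

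We next construct the code. Its codewords are the edges of a bipartite graph that is hard to map into itself, except by the identity or by collapsing large sets. For $f:\mathcal X\to\mathcal X$, call a value *$\Delta$-heavy* if it has more than $|\mathcal X|/\Delta$ preimages.

**Lemma 2** *There is a constant $C$ with the following property. Let $B\ge C$ be a power of two, let $C\log B\le\ell\le B$, and put $\Delta=B^{20}$ and $\mathcal X=\{0,1\}^{12\ell}$. In time $2^{O(\ell)}$ one can construct $\mathcal E\subseteq\mathcal X^2$ with $|\mathcal E|\ge|\mathcal X|^{3/2}/(2B^4)$ such that, for $(x,y)$ uniform in $\mathcal E$:*

*(a) For all $\phi,\psi:\mathcal X\to[-1,1]$, we have $|E[\phi(x)\psi(y)]-E\phi\,E\psi|\le2^{-\ell/C}$, where $E\phi$ and $E\psi$ are uniform averages.*

*(b) For all $f,g:\mathcal X\to\mathcal X$, the probability is at most $C/B$ that $(f(x),g(y))\in\mathcal E\setminus\{(x,y)\}$ and neither $f(x)$ nor $g(y)$ is $\Delta$-heavy.*

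**Proof.** An edge will have to pass an incidence test and an extractor test. Placing a hash of the codeword inside the extractor's output follows an idea of Aggarwal, Kazana, and Obremski (2017). Put $\zeta=2^{-c\ell}$, where we may assume $c\le1$, and take $C$ large enough that $\zeta\le B^{-60}$. Implied constants are absolute.

Let $q=2^{6\ell}$ and identify $\mathcal X$ with $\mathbb F_q^2$. Call $x,y$ *incident* if $x_2+y_2=x_1y_1$, and let $\Pr_I$ and $E_I$ refer to a uniform incident pair. Every vertex has $q$ neighbors. Two distinct vertices have one common neighbor if their first coordinates differ, and none otherwise. The incidence matrix therefore has singular values $q$ (once), $\sqrt q$ and $0$, which gives
$$|E_I[\phi(x)\psi(y)]-E\phi\,E\psi|\le q^{-1/2}\|\phi\|_2\|\psi\|_2.\tag{2}$$

Let $K$ be the field with $\kappa=B^2$ elements, and let $\mathrm{nm}$ take values in $K^3$. Write $\bar x$ for the first $\ell$ bits of $x$, called its *prefix*. Write $x[t]$ for the value at $t\in K$ of the polynomial whose coefficients are the bits of $x$. Define
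$$\mathcal E=\{(x,y)\text{ incident}:\ \mathrm{nm}(\bar x,\bar y)=(t,x[t],y[t])\text{ for some }t\in K\}.$$

We need two estimates. The first is that, for $\phi,\psi:\mathcal X\to[-1,1]$ and $o\in K^3$,
$$E_I\big[\phi(x)\psi(y)\mathbf 1\{\mathrm{nm}(\bar x,\bar y)=o\}\big]=\kappa^{-3}E\phi\,E\psi+O(\zeta).\tag{3}$$
For the second, suppose that $f$ is at most $\Delta$-to-one on $A$ and $g$ is at most $\Delta$-to-one on $A'$. Suppose also that $f$ changes the prefix of every element of $A$, or that $g$ does so on $A'$. Then
$$\Pr_I\big[A\times A',\ \mathrm{nm}(\bar x,\bar y)=o,\ \mathrm{nm}(\overline{f(x)},\overline{g(y)})=o'\big]=\kappa^{-6}\Pr[A]\Pr[A']+O(\Delta^2\zeta).\tag{4}$$

We prove both first for independent uniform $x,y$. In (3), bilinearity lets us assume that $\phi,\psi$ are indicators. Fix all bits outside the prefixes. If either resulting set of prefixes has density below $\zeta$, the error is at most $\zeta$. Otherwise (F3) applies. This proves (3).

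The same argument shows that the left side of (4) is within $\zeta$ of
$$\kappa^{-3}\Pr\big[A\times A',\ \mathrm{nm}(\overline{f(x)},\overline{g(y)})=o'\big].$$
Here one induced map on prefixes has no fixed point on the relevant set, and we redefine it elsewhere to have none at all. Now apply (3) to $\phi(a)=|A\cap f^{-1}(a)|/\Delta$ and $\psi(a')=|A'\cap g^{-1}(a')|/\Delta$, and multiply by $\Delta^2$. This proves (4).

To pass to incident pairs, split according to $\bar x$ and $\overline{f(x)}$. This leaves at most $2^{2\ell}$ product functions, so (2) adds an error of at most $2^{2\ell}q^{-1/2}\le\zeta$.

Summing (3) over $o=(t,r,r')$, with the conditions $x[t]=r$ and $y[t]=r'$ absorbed into $\phi$ and $\psi$, gives
$$E_I[\phi(x)\psi(y)\mathbf 1_{\mathcal E}]=\kappa^{-2}E\phi\,E\psi+O(\kappa^3\zeta).$$
In particular $\Pr_I[\mathcal E]\ge B^{-4}/2$, which is the size bound. Dividing by $\Pr_I[\mathcal E]$ proves (a), with error $O(\kappa^5\zeta)\le\zeta^{1/2}$.

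For (b), it suffices to show that the event in question, including membership of $(x,y)$ in $\mathcal E$, has $\Pr_I$-probability $O(B^{-5})$. The *fibers* below are $f^{-1}(f(x))$ and $g^{-1}(g(y))$. Three cases cover the event.

*1) Neither prefix changes.* The two edges then have the same extractor output $(t,r,r')$. So $f(x)\ne x$ and $f(x)[t]=x[t]$, or the same holds for $y$. Two distinct polynomials agree at fewer than $12\ell$ points $t$. Summing (3) over outputs bounds the probability by $24\ell\kappa^{-3}+O(\kappa^3\zeta)=O(B^{-5})$.

*2) A prefix changes and both fibers have size at most $\Delta$.* These conditions define a union of two rectangles to which (4) applies. For each $o,o'$, restrict the rectangles by the four required polynomial values. For a fixed pair of evaluation points, these restrictions partition each rectangle. The probability is thus $O(\kappa^2\kappa^{-6}+\kappa^6\Delta^2\zeta)=O(B^{-5})$.

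*3) The larger fiber has size in $(\Delta,q^2/\Delta]$.* By symmetry, let it be the fiber of $f$. Fix a power of two $F$ in this range and put $\theta=F/q^2$. Let $A$ be the set of values $a$ with $F/2<|f^{-1}(a)|\le F$, so that $|A|\le2/\theta$. Let $\nu(a')=|g^{-1}(a')|/q^2$ when this is at most $\theta$, and let $\nu(a')=0$ otherwise. Let $W(a)$ be the total $\nu$-weight of the neighbors of $a$, and let $N(a')$ count the neighbors of $a'$ in $A$. Since two vertices have at most one common neighbor,
$$\sum_{a\in A}W(a)=\sum_{a'}\nu(a')N(a')\le1+\Big(\sum_{a'}\nu(a')N(a')(N(a')-1)\Big)^{1/2}\le1+\theta^{1/2}|A|\le3\theta^{-1/2}.$$
Apply (2) for each $a\in A$, and then Cauchy–Schwarz. The probability that $f(x)\in A$, that $\nu(g(y))>0$, and that $f(x),g(y)$ are incident is at most
$$\theta\sum_{a\in A}W(a)+q^{-1/2}\Big(\sum_{a\in A}W(a)\Big)^{1/2}\le3\theta^{1/2}+2F^{-1/4}.$$
The sum over $F$ is $O(\Delta^{-1/4})=O(B^{-5})$. □

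A *code* for a message set $M$ is a map $D:\mathcal X^2\to M\cup\{\text{invalid}\}$ that attains every message. An *encoding* of $\mu$ is a uniform element of $D^{-1}(\mu)$, and its two components are called *shares*.

We now define the experiments that our code must withstand. An *equality set* has the form $\{(x,y):a(x)=a'(y)\}$ for arbitrary functions $a,a'$. Rectangles are equality sets, and equality sets are closed under intersection. A *probe* is the intersection of an equality set with a set of the form
$$\{(x,y):\ (f(x),g(y))\ne(x,y),\ D(f(x),g(y))=\mu\},\qquad\mu\in M.$$
An *$(h,w)$-test* is a subset of $\mathcal X^2$ decided by a Boolean circuit with at most $w$ binary gates and $h$ inputs, where each input indicates membership in a disjoint union of at most $w$ probes.

**Lemma 3** *Let $|M|\ge2$ be a power of two, let $h,w\ge1$, and let $0<\delta<1$. There is a code such that*

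*(a) a share of an encoding takes any given value with probability at most $\delta$, and*

*(b) the probabilities of any $(h,w)$-test under the encodings of any two messages differ by at most $\delta$.*

*For constant $h$, its table can be constructed deterministically in time $\mathrm{poly}(|M|,w,1/\delta)$. For arbitrary $h$, a randomized algorithm running in time $\mathrm{poly}(|M|,h,w,1/\delta)$ always outputs a code, and this code satisfies (a) and (b) with probability at least $1/2$.*

**Proof.** Let $B$ be the least power of two above $C_1(|M|hw/\delta)^2$. Take $\ell=C_2h\log B$ in the deterministic case and $\ell=C_2\log B$ in the randomized case. Here $C_2$ is a large constant, and $C_1$ is chosen after $C_2$ so that $\ell\le B$. Take $\mathcal E$ from Lemma 2 and declare all pairs outside it invalid.

Define a *simple set* in the same way as a test, except that each input is a disjoint union of at most $4\Delta w$ equality sets. This class does not depend on $D$. We will choose $D$ on $\mathcal E$ so that, for every simple set $G$ and message $\mu$,
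$$\Big|\Pr_{\mathcal E}[G,\ D=\mu]-\frac{\Pr_{\mathcal E}[G]}{|M|}\Big|\le\frac{\delta}{16|M|}.\tag{5}$$

Assume (5) for the moment. Every encoding then has density at most $2|M|$ relative to the uniform distribution on $\mathcal E$, so Lemma 2(a) gives (a). Every encoding also gives each simple set $G$ a probability within $\delta/4$ of $\Pr_{\mathcal E}[G]$.

Given a test, replace each probe by its part on which $f(x)$ or $g(y)$ is heavy. Split this part by the heavy value $f(x)$ or, if $f(x)$ is not heavy, by the heavy value $g(y)$. On each of these at most $2\Delta$ pieces, the condition $D(f(x),g(y))=\mu$ involves only one variable. The condition $(f(x),g(y))\ne(x,y)$ is a disjoint union of two rectangles. The modified test is therefore a simple set. By Lemma 2(b), it differs from the original with probability at most $2|M|hwC/B\le\delta/4$ under any encoding. This proves (b).

To achieve (5) deterministically, identify $M$ with a field. Choose a multiple $\ell'$ of $\log|M|$ in $[\ell/(4C),\ell/(2C)]$. Let $D(x,y)$ be the inner product of the first $\ell'$ bits of $x$ and $y$, viewed as vectors over $M$. For $|\phi|,|\psi|\le1$, consider the mean of
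$$\phi(x)\psi(y)\big(\mathbf 1\{D=\mu\}-1/|M|\big).$$
With the inner product evaluated on independent uniform arguments, this mean is at most $2^{-\ell'/2}$ in absolute value, by orthogonality of characters (Lindsey's lemma). Splitting on the first $\ell'$ bits of $x$ and using Lemma 2(a) bounds it on $\mathcal E$ by $2^{-\ell'/2}+2^{\ell'-\ell/C}\le2^{1-\ell/(8C)}$.

The indicator of an equality set is an average of products $\phi(x)\psi(y)$, obtained by giving independent random signs to the possible values of $a$ and $a'$. Expanding the circuit as a multilinear polynomial writes a simple set as a linear combination of equality sets, with total absolute coefficient at most $(1+8\Delta w)^h$. This is $B^{O(h)}$, so (5) holds when $C_2$ is large.

In the randomized case, choose the values of $D$ on $\mathcal E$ independently and uniformly. There are at most $(2|\mathcal X|)^{2|\mathcal X|}$ equality sets, and hence at most $\exp(O(B^{21}|\mathcal X|\log|\mathcal X|))$ simple sets. By Hoeffding's inequality, each instance of (5) fails with probability at most $2\exp(-|\mathcal X|^{3/2}/B^5)$. A union bound applies when $C_2$ is large. If the random choice misses a message, output any surjective assignment instead. □

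We can now connect a game to a plant. Agents who can win the game will be able to feed the plant its own state with a short delay. Agents who cannot win will do essentially no better than open-loop control.

**Lemma 4** *Fix $\mathcal L\in\mathrm{NEXP}$ and $k\ge2$. There is a polynomial $p$ with the following property. Suppose we are given an input of length $n$, a $k$-state plant, a horizon $T\ge2$ and an integer $1\le h\le T$. Put $L=p(n)\lceil\log T\rceil$. One can construct a two-agent DEC-MDP on the states of the plant, in which each joint action determines a control and the transitions and rewards are those of the plant, such that:*

*(a) If the input is in $\mathcal L$, some joint policy achieves $u_t=s_{\tau(t)}$ for all $t\ge L$, where $\tau(t)$ is a fixed time in $(t-L,t]$.*

*(b) Otherwise the value exceeds the open-loop value of the plant by at most*
$$T^{-k}+\Pr[\text{at least }h\text{ of }\omega_0,\dots,\omega_{T-2}\text{ are active}].$$

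*For constant $h$, the construction takes deterministic polynomial time. For arbitrary $h$, it takes randomized polynomial time. In that case (a) always holds, and (b) holds with probability at least $1/2$.*

**Proof.** The environment runs a machine that copies the state and releases the copy as a control after $N$ wins of the game. Between steps, the machine's configuration exists only as a codeword split between the agents. The symbols of the game are drawn independently of all actions.

*1) The machine.* Take the game of Lemma 1, and take $\xi$ from (1) with $\eta=1/b$. Put
$$N=\lceil2(k+2)/(\gamma\xi)\rceil\lceil\log T\rceil,\qquad H=1+N(b+1),$$
and choose $p$ so that $L\ge2H$. A *configuration* is either "fail" or a triple $(i,e,c)$. The triple consists of a *stage* $i\in\{0,\dots,H\}$, an automaton state $e$ and a *carried state* $c\in S$. Given answers $\alpha,\beta$, symbols $z,z'$ and a state $s'$, a configuration is updated as follows.

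- At stage $0$, it becomes $(1,e_0,s')$.
- If $0<i<H$ and $b+1$ does not divide $i$, the automaton reads $(z,z')$ and the stage increases by one.
- If $0<i<H$ and $b+1$ divides $i$, the machine *checks* that $\pi_e(\alpha)=\pi'_e(\beta)$. It moves to $(i+1,e_0,c)$ if so, and to fail otherwise.
- From stage $H$ or from fail, it moves to fail.

A message is a configuration paired with a state. Pad the message set $M$ to a power of two. Invalid pairs and padding messages are read as the configuration fail. Apply Lemma 3 for $((k+1)h,w)$-tests, where $w$ is a large constant times $|M|(T+1)^3$ and $\delta=T^{-k-2}/14$.

*2) The process.* An action of the first agent is a triple $(x,x^*,\alpha)$ of two shares and an answer. An action of the second is a triple $(y,y^*,\beta)$. We call $(x,y)$ the *working pair* and $(x^*,y^*)$ the *certificate*. The control is $c$ if the certificate decodes to a configuration $(H,e,c)$, and is $\bot$ otherwise.

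After the plant moves to $s'$, the environment draws a fresh noisy pair $(z,z')$ and updates the configuration of the working pair. It encodes the result together with $s'$, obtaining a *token* $(X,Y)$. The agents observe $(z,X)$ and $(z',Y)$ respectively.

This distribution depends only on the joint action and $s'$, and the token determines $s'$. We have therefore defined a DEC-MDP of polynomial size. The action at time $t-1$ produces the observation at time $t$.

*3) Inputs in $\mathcal L$.* At times divisible by $H$, the agents submit as their working pair a fixed codeword of stage $0$. At other times they return the token just received. At each check they answer by a perfect strategy for their last $b$ symbols. For $j\ge1$, the token at time $jH$ then has stage $H$ and carries $s_{(j-1)H+1}$. Using it as the certificate for the next $H$ steps proves (a).

*4) Tracing a certificate.* From now on the input is outside $\mathcal L$, and we fix a joint policy. An agent's *record* is its sequence of observations at times $1,\dots,T$. A record determines that agent's actions. Call it *clean* if each share received differs from every share that the agent received or submitted earlier. By Lemma 3(a), both records are clean except with probability $6T^2\delta$, even conditionally on the noise.

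The *origin* of a share submitted at time $t$ is the first time $i\le t$ at which that agent received it, or $0$ if there is no such time. The first agent's *trail* at time $t$ is the sequence $i_1>i_2>\cdots$, ending in $0$, where $i_1$ is the origin of $x^*_t$ and $i_{j+1}$ is the origin of $x_{i_j-1}$. Define the second agent's trail $i'_1,i'_2,\dots$ in the same way.

Let $r$ be the length of the longest common initial segment of positive entries in the two trails. The *root* is the certificate itself if $r=0$, and is the working pair at time $i_r-1$ otherwise. The *replay* starts from the configuration of the root and applies the updates at times $i_r,\dots,i_1$. In the actual process, it ends in the configuration of the certificate.

Define the following disjoint sets of pairs of clean records:

- $G_{t,c}$, for $c\in S$: the root has positive stage, and the replay ends at stage $H$ carrying $c$.
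- $G_{t,*}$: the root has stage $0$, and the replay ends at stage $H$.

These sets are defined by the records alone. The state of the plant enters an update only at stage $0$, where it affects only the carried state, and no update produces stage $0$.

Let $\tilde u_t=c$ on $G_{t,c}$, and let $\tilde u_t=\bot$ elsewhere. In the actual process, $u_t=\tilde u_t$ whenever the records are clean and lie outside $G_{t,*}$.

**Claim.** *Fix all symbols and all tokens other than $(X_i,Y_i)$. As a set of values of $(X_i,Y_i)$, each $G_{t,c}$ and each $G_{t,*}$ is a disjoint union of at most $w$ probes.*

To prove this, split the set according to $r$, the next entries $i_{r+1},i'_{r+1}$ of the trails, and the message $\mu$ of the root. There are at most $|M|(T+1)^3$ pieces. Fix one. The two shares of the root are functions $f(X_i)$ and $g(Y_i)$, which we extend arbitrarily where they are undefined.

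Given $\mu$, the symbols and the times $i_1,\dots,i_r$, we can run the replay under the pretense that all checks succeed. This determines the automaton state $e$ at each check and the final stage. If the root has positive stage, it also determines the final carried state.

Let $a(X_i)$ list $i_1,\dots,i_r$ and the first agent's values $\pi_e(\alpha)$ at these checks. We use this definition provided that its record is clean, its trail has $r$ positive entries followed by the prescribed entry, and the pretended replay ends as required. Otherwise $a(X_i)$ is an error symbol. Define $a'(Y_i)$ in the same way from the second agent's trail and the values $\pi'_e(\beta)$, using a different error symbol. The piece is then exactly
$$\{a(X_i)=a'(Y_i)\}\cap\{D(f(X_i),g(Y_i))=\mu\}.$$
On this set the root differs from $(X_i,Y_i)$. Otherwise cleanliness would force $i_{r+1}=i'_{r+1}=i$, contrary to the definition of $r$. So the piece is a probe, and the claim follows.

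*5) Removing the information from the tokens.* Fix a time $t<T$ and a noise sequence in which fewer than $h$ of $\omega_0,\dots,\omega_{T-2}$ are active. Let $J$ consist of $t$ and the earlier times with active noise, so $|J|\le h$. Let $\tilde R_t$ be the reward at time $t$ when the plant is driven by this noise and the controls $\tilde u_0,\dots,\tilde u_t$. It depends only on the controls indexed by $J$, through a circuit of size $O(T)$. Put
$$G=\{\tilde R_t=1\}\cup\bigcup_{j\in J}G_{j,*}.$$
By the claim, $G$ is a $((k+1)h,w)$-test in any single token when everything else is fixed.

Fix a message $\mu_0$. Let $\Pr_i$ describe the experiment in which the first $i$ tokens are generated as in the actual process and all later tokens are independent encodings of $\mu_0$. The symbols are drawn as usual.

To compare $\Pr_i$ with $\Pr_{i-1}$, condition on all symbols and on all tokens except the $i$th. These have the same joint distribution in both experiments. The remaining token is an encoding of a determined message in one experiment and of $\mu_0$ in the other. Lemma 3(b) gives $|\Pr_i[G]-\Pr_{i-1}[G]|\le\delta$. Hence, for the fixed noise,
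$$\Pr[\text{reward at time }t\text{ is }1]\le\Pr_0[\tilde R_t=1]+\sum_{j\in J}\Pr_0[G_{j,*}]+7T^2\delta.\tag{6}$$

*6) Bounding complete runs.* The agents might try to reach $G_{j,*}$ by replaying old tokens until favorable symbols appear. To succeed, they must choose the same trail from noisy copies of a string. We bound this by hypercontractivity, as in work on agreement from correlated sources (Bogdanov & Mossel, 2011).

Under $\Pr_0$, condition on all tokens. The symbols remain independent noisy pairs, and each agent's actions depend only on its own symbols. For a decreasing sequence $\theta$ of $H$ positive times, let $A_\theta$ be the set of symbol strings for which the first agent's trail at time $j$ begins with $\theta$. These sets are disjoint. Define $A'_\theta$ likewise for the second agent. Let $W_\theta$ be the event that all $N$ checks succeed when the machine is run from stage $0$ along $\theta$. Then
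$$G_{j,*}\subseteq\bigcup_\theta\big((A_\theta\times A'_\theta)\cap W_\theta\big).$$

For fixed $\theta$, the $N$ games are played one after another. Consider one of them, and condition on all symbols outside its $b$ reading times. The earlier checks are then decided, and the current answers form a legal pair of strategies. Thus $\Pr[W_\theta]\le(1-\gamma)^N$. Using (1), the inequality $\min(a,a')\le a^{1/(1+\xi)}(a')^{\xi/(1+\xi)}$ and Cauchy–Schwarz, we obtain
$$\Pr[G_{j,*}\mid\text{tokens}]\le(1-\gamma)^{N\xi/(1+\xi)}\sum_\theta\sqrt{\Pr[A_\theta]\Pr[A'_\theta]}\le\exp(-\gamma\xi N/2)\le T^{-k-2}.$$

The last two terms of (6) therefore total at most $T^{-k}$. Now average over $t$ and over the noise, charging the excluded noise sequences their full probability. Under $\Pr_0$, the sequence $\tilde u$ is independent of the noise. Its average reward is consequently at most the open-loop value. This proves (b). □

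It remains to choose plants for which feedback is valuable. The *ladder* has states $0,\dots,k-1$, starts at $0$, and pays $1$ exactly in state $k-1$. Its noise is *idle*, *low* or *high*, with probabilities $1-\lambda$, $\lambda(1-\rho)$ and $\lambda\rho$. Suppose the noise is not idle and the control is a number $u\le\min(s,k-2)$. Then the next state is $u$ on low noise and $u+1$ on high noise. In all other cases the state is unchanged.

**Lemma 5** *The open-loop value of the ladder is at most $\rho^{k-1}$. Controls as in Lemma 4(a) earn an average reward of at least $1-kL\lambda-k/(\lambda\rho T)$.*

**Proof.** Under a fixed control sequence, $\Pr[s_t\ge i]\le\rho^i$ for all $i$, by induction on $t$. Indeed, a non-idle step with control $u\le k-2$ preserves this probability for $i\le u$. It makes the probability $\rho\Pr[s_t\ge u]$ for $i=u+1$, and zero for larger $i$. All other steps preserve it.

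For the second statement, extend the noise indefinitely, and let $t_1<\dots<t_{k-1}$ be the first times of high noise. Except with probability $kL\lambda$, we have $t_1\ge L$ and each $t_i$ is followed by $L$ idle steps.

On this event the state is $0$ through time $t_1$. By induction, at every non-idle time from $t_1$ onward the state has been constant for $L$ steps, so the control equals the state. Low noise then changes nothing, high noise climbs one level, and the top state is never left. The total reward is at least $T-(t_{k-1}+1)$, and $E[t_{k-1}+1]=(k-1)/(\lambda\rho)$. □

**Theorem 1** *For all $m\ge2$ and $0<\varepsilon<1/2$, the problem $\textbf{DEC-MDP}_{m,2}[1-\varepsilon,\varepsilon]$ is NEXP-complete under deterministic polynomial-time reductions. This holds even when the states are $0$ and $1$ and the reward equals the state.*

**Proof.** Membership follows as in Bernstein et al. (2000). A joint policy has exponential size, and it can be guessed and then evaluated by summing over exponentially many trajectories.

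For hardness, here and below, we may assume that $1/\varepsilon$ is an integer. We may also assume $m=2$, since further agents can be given one action and one observation each. Apply Lemma 4 to the two-state ladder with
$$\rho=\varepsilon/3,\qquad\lambda=12/(\varepsilon^2T),\qquad h=36/\varepsilon^3.$$
Choose $T$ polynomial in $n$ with $T\ge48L/\varepsilon^3$, which is possible because $L=p(n)\lceil\log T\rceil$. As $h$ is constant, the construction is deterministic.

For inputs in $\mathcal L$, Lemma 5 gives value at least $1-\varepsilon$. The expected number of active steps is at most $12/\varepsilon^2$, so there are $h$ or more with probability at most $\varepsilon/3$. For inputs outside $\mathcal L$, the value is therefore at most $\rho+\varepsilon/3+T^{-2}\le\varepsilon$. □

Neither the number of states nor the number of agents can be lowered. With one state, the best joint action is simply repeated. With one agent and $k$ states, the optimal total reward is $T$-Lipschitz in the belief. Value iteration on a grid of mesh $O(\varepsilon/(kT))$ then finds the value to within $\varepsilon$ in polynomial time (compare Lovejoy, 1991).

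We next find the exact exponent of the approximation ratio. A *one-sided randomized reduction* runs in polynomial time, always maps yes-instances to yes-instances, and maps no-instances to no-instances with probability at least $1/2$.

**Theorem 2** *Fix $m\ge2$, $k\ge2$ and $0<\varepsilon<1/2$.*

*(a) The value of a $k$-state DEC-POMDP can be approximated within a factor $k!\,T^{k-1}$ in polynomial time, and the approximation is attained by an open-loop plan.*

*(b) The problem $\textbf{DEC-MDP}_{m,k}[1-\varepsilon,\,T^{1-k+\varepsilon}]$ is NEXP-hard under one-sided randomized reductions.*

*(c) No deterministic polynomial-time algorithm approximates the value of $m$-agent, $k$-state DEC-MDPs within a factor $T^{k-1-\varepsilon}$.*

**Proof.** For (a), we compete with a central controller that sees the state. For $s\in A\subseteq S$ and $t\le T$, let $V_t(s,A)$ be its optimal total reward over $t$ steps from $s$, when the process is halted upon leaving $A$. Dynamic programming computes these numbers. By induction on $|A|$, we find a fixed action sequence that earns at least $V_t(s,A)/(|A|!\,T^{|A|-1})$.

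If $|A|=1$, an optimal policy is already a fixed sequence. Otherwise, cut a trajectory at its visits to $s$. There are at most $T$ pieces, and rewards are nonnegative, so
$$V_t(s,A)\le T\max_a\Big[R(s,a)+\sum_{s'\in A\setminus\{s\}}P(s'|s,a)\,V_{t-1}(s',A\setminus\{s\})\Big].$$
For a maximizing $a$, one of the $|A|$ terms in brackets is at least $V_t(s,A)/(|A|T)$. Play $a$. If that term belongs to a state $s'$, continue with the sequence for $V_{t-1}(s',A\setminus\{s\})$, and otherwise continue arbitrarily. This completes the induction. The algorithm outputs the average reward of the sequence obtained for $V_T(s_0,S)$.

For (b), apply Lemma 4 to the $k$-state ladder with
$$\lambda=\frac{\varepsilon}{2kL},\qquad\rho=\frac{4k^2L}{\varepsilon^2T},\qquad h=T.$$
For inputs in $\mathcal L$, the value is always at least $1-\varepsilon$, by Lemma 5. For other inputs, with probability at least $1/2$ it is at most $\rho^{k-1}+T^{-k}$. When $T$ is a sufficiently large polynomial in $n$, we have $\rho<1$ and this bound is at most $T^{1-k+\varepsilon}$.

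For (c), suppose that such an algorithm exists, and run it after the reduction of (b) with $\varepsilon/2$ in place of $\varepsilon$. We may take $T^{\varepsilon/2}>2$. For inputs in $\mathcal L$, its output exceeds $T^{1-k+\varepsilon/2}$ whatever the coins of the reduction. For other inputs, some choice of coins makes the output at most this number. Hence $\mathrm{NEXP}\subseteq\mathrm{coNP}$. Since $\mathrm{NP}\subseteq\mathrm{NEXP}$, we get $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$, contradicting the nondeterministic time hierarchy theorem. □

Finally, the problem remains hard when the agents have no influence on the state.

**Theorem 3** *Fix $m\ge2$, $k\ge2$ and $0<\varepsilon<1/4$. The value of an uncontrolled $k$-state DEC-POMDP can be approximated within a factor $k$ in polynomial time. For uncontrolled processes, $\textbf{DEC-MDP}_{m,k}[1-\varepsilon,\,1/k+\varepsilon]$ is NEXP-complete under deterministic polynomial-time reductions. In particular, every constant factor below $k$ is NEXP-hard to achieve.*

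**Proof.** The probabilities $p_t(s)=\Pr[s_t=s]$ do not depend on the policy. The expected reward at time $t$ is at most
$$\sum_s p_t(s)\max_aR(s,a)\le k\max_a\sum_sp_t(s)R(s,a).$$
Playing a maximizer of the right side at each time gives the factor $k$.

Membership in NEXP is as before. For hardness, use the plant that redraws its state uniformly with probability $\lambda=T^{-1/2}$ at each step and pays $1$ when the control equals the state. No noise value is active, so Lemma 4 applies with $h=1$.

Since $p_t(s)\le1/k+(1-\lambda)^t$, inputs outside $\mathcal L$ give value at most $1/k+T^{-1/2}+T^{-k}$. For inputs in $\mathcal L$, the control at a time $t\ge L$ is correct unless a redraw occurred in the preceding $L$ steps. The value is then at least $1-L/T-LT^{-1/2}$. Take $T$ to be the square of a sufficiently large polynomial in $n$. □

## 5 Discussion

One bit of state is enough for the full NEXP-hardness of decentralized control, even if we ask only whether the agents can succeed almost always or almost never. For each fixed number $k$ of states, the best polynomial-time approximation ratio has exponent $k-1$ in the horizon. In the worst case, efficient algorithms cannot improve on the exponent achieved by discarding every observation.

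The results also sharpen the comparison with centralized planning. Exact solution of general POMDPs is PSPACE-complete (Papadimitriou & Tsitsiklis, 1987), and PSPACE is not known to differ from NEXP. With two states and a fixed additive tolerance, the centralized problem is in P and the two-agent problem is NEXP-complete, so their difference is unconditional. An efficient method with worst-case guarantees must therefore exploit something beyond the size of the state space, such as the structure of the observations.

Two questions remain open. The reduction in Theorem 2(b) is randomized. This does not weaken Theorem 2(c), but a deterministic version of Lemma 3 for polynomially many tamperings would give ordinary NEXP-hardness at the optimal ratio. Our instances also have action and observation sets of polynomial size, and the proofs do not determine the best ratio when these sets are fixed as well.
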